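# The Number of Positive Examples Needed for Learning Unions of Regular Patterns with Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimal multiple generalization was proposed for finding protein motifs without negative examples, and in experiments it was about as accurate as a method that uses them. This paper determines how many positive examples are needed to guarantee accuracy under all distributions. The target is a union of at most $k$ extended regular patterns with at most $m$ variables each, and examples have length at most $\ell$. For fixed $k\ge1$ and $m\ge2$, over any alphabet of two or more symbols, we show that $\Theta(\ell^{k(2m-1)}/\delta)$ positive examples are necessary and sufficient for expected error $\delta\le1/4$ on both positive and negative data. With $o(\ell^{k(2m-1)})$ examples, every learner has vanishing advantage over guessing in the worst case. In contrast, $O(\log\ell)$ examples of each sign suffice for constant error. The optimum is attained by intersecting all minimal multiple generalizations of the sample, and the proof rests on a periodicity property of greedy pattern matching. We also show that a positive-only learner that returns a single union of bounded size has vanishing worst-case advantage, however many examples it receives.

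## 1 Introduction

A *motif learner* receives sequences from one protein family and returns a description of the family. The description is judged by the fraction of members that it accepts and the fraction of nonmembers that it rejects. Databases mainly record members, so it is natural to ask whether both fractions can be made large from positive examples alone.

Arimura, Fujino, Shinohara and Arikawa [1] studied this question for the class $\mathcal{RP}^k_{\varepsilon,m}$ of sets of at most $k$ extended regular patterns with at most $m$ variables each. Building on [2], they computed in polynomial time a minimally general such set covering the examples, called a *$k$-minimal multiple generalization* ($k$-mmg). They proved that the class is inferable in the limit over more than $2km$ symbols. In experiments on transmembrane domains, a few dozen positive examples gave accuracy comparable to that of a learner using both signs. They also proposed heuristics for choosing among the $k$-mmg's, and asked for an automatic choice of $k$ and $m$.

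Uemura and Sato [16] later showed that $k+2$ symbols suffice for such inference, with no bound on $m$. Case et al. [5] learned certain regular patterns from random positive examples under assumptions on the distribution. Mitchell et al. [13] studied the VC dimension of pattern classes, which governs learning from both signs. For positive examples under arbitrary distributions, the work of Natarajan [14], Shvaytser [15] and Kivinen [11] shows that the relevant parameter is the VC dimension of the *intersection closure* of the class. See [9] for a recent account, and [3] for learners that must answer within the class. To our knowledge, this parameter has not been determined for unions of regular patterns. The set-pair inequality of Bollobás [4] bounds it by $O(\ell^{2km})$ on strings of length at most $\ell$.

We show that its true order is $\ell^{k(2m-1)}$ for all fixed $k\ge1$ and $m\ge2$. A pattern matching a given string is specified by $2m$ cut points, so the result says that exactly one degree of freedom is lost per pattern. For $k=5$ and $m=3$, one of the settings of [1], the exponent is 25. Table 1 lists the consequences. They concern the worst case as $\ell$ grows, and do not dispute the measurements in [1].

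| Task | Optimal cost or bound |
|---|---|
| Error $\delta\le1/4$ from positive examples | $\Theta(\ell^{k(2m-1)}/\delta)$ examples |
| Constant advantage over guessing from positive examples | $\Theta(\ell^{k(2m-1)})$ examples |
| The same, returning a single $k$-mmg | impossible for large $\ell$ |
| Consistent inference that never overgeneralizes | $\Theta(\ell^{2km})$ mind changes |
| Constant error from both signs (standard) | $O(\log\ell)$ examples |

Table 1: Learning $\mathcal{RP}^k_{\varepsilon,m}$ from strings of length at most $\ell$, for fixed $k\ge1$, $m\ge2$ and at least two symbols.

## 2 Minimal Multiple Generalizations and Exceptions

In this section we fix notation, mostly following [1], and introduce the quantity to be estimated. Let $\Sigma$ be a finite alphabet containing distinct symbols $a$ and $b$. We write $\sharp A$ for the size of a set $A$. Constants in asymptotic notation depend only on $k$ and $m$.

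A *pattern* is an expression $p=u_0*u_1*\cdots*u_s$, where $s\ge0$, the *segments* $u_i$ are in $\Sigma^*$, and $u_1,\dots,u_{s-1}$ are nonempty. Each $*$ is a separate variable. Replacing the variables by arbitrary, possibly empty, strings gives the language $L(p)$, whose members $p$ *matches*. The pattern is *$m$-variable* if $s\le m$. A match is described by the endpoints of the substituted strings. Hence at most $(\ell+1)^{2m}+1$ $m$-variable patterns match a given string of length at most $\ell$.

We write $p\preceq q$ if $p$ arises from $q$ by substituting patterns for variables. The class $\mathcal{RP}^k_{\varepsilon,m}$ consists of the sets $P$ of at most $k$ pairwise incomparable $m$-variable patterns, with $L(P)=\bigcup_{p\in P}L(p)$. Deleting subsumed patterns preserves $L(P)$, and we do so without comment. We write $P\sqsubseteq Q$ if every $p\in P$ satisfies $p\preceq q$ for some $q\in Q$.

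A set $P$ *covers* a finite set $S$ if $S\subseteq L(P)$. A *$k$-mmg* of $S$ is a $\sqsubseteq$-minimal cover in $\mathcal{RP}^k_{\varepsilon,m}$. Every cover lies above a $k$-mmg, since only finitely many patterns match members of $S$. As in [1], a member of an mmg that has no variable is an *exception*.

**Definition.** A set $S$ of strings is *independent* if for every $w\in S$ there is $P_w\in\mathcal{RP}^k_{\varepsilon,m}$ with $S-L(P_w)=\{w\}$. Let $N_{k,m}(\ell)$ be the largest size of an independent set of strings of length at most $\ell$.

Thus $N_{k,m}(\ell)$ is the VC dimension of the intersection closure. It also measures how strongly the output of an mmg algorithm can depend on its choices.

**Proposition 1** *A finite set $S$ is independent if and only if each of its members is an exception in some $(k+1)$-mmg of $S$.*

*Proof.* Take a $(k+1)$-mmg below $P_w\cup\{w\}$. A member matching $w$ cannot lie below a member of $P_w$, so it equals $w$. Conversely, let $w$ be an exception in a $(k+1)$-mmg $Q$. By incomparability no other member matches $w$, so we may take $P_w=Q-\{w\}$. ∎

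## 3 Learning Algorithm

An *instance* consists of a target $P\in\mathcal{RP}^k_{\varepsilon,m}$, a distribution $\mathcal D^+$ on $L(P)$, and a distribution $\mathcal D^-$ on its complement. Both distributions are supported on strings of length at most $\ell$. A *learner* knows $k,m,\ell$, receives $n$ independent examples from $\mathcal D^+$, and returns a set $H$ of strings. It may be randomized, and neither its running time nor its representation of $H$ is restricted. Its accuracies are
$$\mathrm{acc}^+=\mathbf E\,[\mathcal D^+(H)],\qquad \mathrm{acc}^-=\mathbf E\,[1-\mathcal D^-(H)].$$
Guessing gives $\mathrm{acc}^++\mathrm{acc}^-=1$. We call the excess over 1 the *advantage*.

The *closure learner* returns, for a sample $S$, the intersection $\mathrm{cl}(S)$ of the languages of all $k$-mmg's of $S$. This is also the intersection of the languages of all covers. A string $w$ lies outside $\mathrm{cl}(S)$ exactly when **Exclude**$(w,S,k)$ in Figure 1 returns true. For fixed $k$ and $m$, the test takes polynomial time.

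```
Exclude(w, S, j)
1   /* Can at most j patterns cover S and miss w? */
2   if S is empty then return true;
3   if j = 0 then return false;
4   Take any s in S;
5   for each m-variable pattern p that matches s but not w do
6       if Exclude(w, S − L(p), j − 1) then return true;
7   return false;
```

Figure 1: Membership test for the intersection of all $k$-mmg's.

The next theorem is a form of the known characterization [11, 14, 15]. We include a proof for our measure of accuracy, using the leave-one-out argument [10] and the heavy-point argument [6].

**Theorem 2** *Let $N=N_{k,m}(\ell)\ge3$.*

*(a) On every instance, the closure learner has $\mathrm{acc}^-=1$ and $\mathrm{acc}^+\ge1-N/(n+1)$.*

*(b) For every learner, every $n$ and every $0<\lambda\le1$, some instance satisfies*
$$\frac{1-\mathrm{acc}^+}{\lambda}+(1-\mathrm{acc}^-)\ \ge\ 1-\frac{\lambda n}{N-2}.$$

*Proof.* (a) The target is a cover, so its language contains $\mathrm{cl}(S)$. Among $n+1$ examples, those outside the closure of the other $n$ are distinct and form an independent set. By symmetry, the last example is one of them with probability at most $N/(n+1)$.

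(b) Let $S$ be independent of size $N$. Fix $w_0\in S$, and draw $w$ uniformly from $S-\{w_0\}$. The target is $P_w$, and $\mathcal D^-$ is concentrated on $w$. The distribution $\mathcal D^+$ gives weight $1-\lambda$ to $w_0$ and spreads the rest evenly over $S-\{w_0,w\}$.

Let $T$ be the set of observed strings other than $w_0$, and put $R=S-T-\{w_0\}$. Given the sample and $H$, the string $w$ is uniform on $R$. If $H$ rejects a fraction $\theta$ of $R$, the conditional negative accuracy is $\theta$. The conditional positive error is at least
$$\frac{\lambda\theta(\sharp R-1)}{N-2}\ \ge\ \lambda\Big(\theta-\frac{\sharp T}{N-2}\Big).$$
Since $\mathbf E[\sharp T]\le\lambda n$, the asserted inequality holds on average over $w$, and hence for some $w$. ∎

Our main result evaluates $N$.

**Theorem 3** *For fixed $k\ge1$ and $m\ge2$, and every alphabet with at least two symbols,*
$$N_{k,m}(\ell)=\Theta\big(\ell^{k(2m-1)}\big).$$

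The two bounds are proved in Sections 4 and 5.

## 4 Lower Bound by Nested Patterns

In this section we make one pattern compute a disjunction of $2m$ comparisons, and then nest $k$ such patterns. The match runs one segment behind unless some comparison lets it catch up, a familiar device in reductions for subsequence problems. The inner segments supply $2m-2$ comparisons, and the prefix and suffix supply two more.

Put $r=m-1$, let $q$ be a positive integer, and write $[q]=\{1,\dots,q\}$. For $t\in[k]$ and $s\in[r]$, a *block of type $(t,s)$* is a string
$$\langle I,J\rangle_{t,s}=a^I\,b^{\,1+(t-1)r+s}\,a^J\qquad(I,J\ge1).$$
A list of blocks denotes the string obtained by joining them with single symbols $b$. The length of the central run of a block is at least 2 and identifies its type.

For a level $t$ and a vector $v=(x,i_1,j_1,\dots,i_r,j_r,z)\in[q]^{2m}$, define
$$X=\langle2q+x,3q\rangle_{t,1},\qquad F_s=\langle3q,3q\rangle_{t,s},\qquad Z_t(v)=\langle3q,2q+z\rangle_{t,r}.$$
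Let $B_s$ be the list of the two blocks $\langle q+i_s,3q\rangle_{t,s}$ and $\langle3q,q+j_s\rangle_{t,s}$. Let $A_t(v)$ be the list
$$(X,B_1),\ (F_2,F_1,B_2),\ (F_3,F_2,B_3),\ \dots,\ (F_r,F_{r-1},B_r),$$
whose parenthesized parts are called groups $1,\dots,r$. For $\mathbf v=(v_1,\dots,v_k)$, let $w(\mathbf v)$ be the string denoted by
$$A_1(v_1),\dots,A_k(v_k),\ Z_k(v_k),\dots,Z_1(v_1).$$

Let $\alpha_t$ be the prefix of $w(\mathbf v)$ before $A_t(v_t)$, and $\beta_t$ the suffix after $Z_t(v_t)$. They depend only on $v_1,\dots,v_{t-1}$. Using the coordinates of $v_t$, put
$$u_s=\langle q+i_s+1,\ q+j_s+1\rangle_{t,s},$$
$$p_t(\mathbf v)=\alpha_t\,a^{q+x-i_1}*u_1*\cdots*u_r*a^{q+z-j_r}\,\beta_t .$$
This pattern has $m$ variables. Let $P(\mathbf v)=\{p_1(\mathbf v),\dots,p_k(\mathbf v)\}$.

**Lemma 4** *Suppose that $\mathbf v$ and $\mathbf v'$ agree on their first $t-1$ vectors. Then $p_t(\mathbf v)$ matches $w(\mathbf v')$ if and only if some coordinate of $v'_t$ exceeds the corresponding coordinate of $v_t$.*

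*Proof.* We mark coordinates of $v'_t$ by primes, and all blocks below are those of $w(\mathbf v')$. The prefix and suffix of the pattern always match, because $q+x-i_1$ and $q+z-j_r$ are less than $2q$. An occurrence of $u_s$ must lie in a block of type $(t,s)$. The possibilities are as follows.

- $u_s$ always occurs in $F_s$.
- $u_s$ occurs in $B_s$ if and only if $i'_s>i_s$ or $j'_s>j_s$.
- $u_1$ occurs in $X$ without overlapping the prefix if and only if $(q+x-i_1)+(q+i_1+1)\le2q+x'$, that is, $x'>x$.
- Likewise, $u_r$ occurs in $Z_t(v'_t)$ without overlapping the suffix if and only if $z'>z$.

If some coordinate is larger, then some $u_s$ can be placed outside the blocks $F_s$. Place each earlier segment $u_e$ in the copy of $F_e$ in group $e+1$. Place each later segment $u_e$ in the copy of $F_e$ that opens group $e$. This gives a match.

If no coordinate is larger, only the blocks $F_s$ can be used. Their indices appear in the order $2,1,3,2,\dots,r,r-1$, and there are none if $r=1$. By induction, $u_s$ cannot be placed before group $s+1$. Hence $u_r$ cannot be placed. ∎

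*Proof of the lower bound in Theorem 3.* Let $V\subseteq[q]^{2m}$ consist of the vectors with a most frequent coordinate sum. Then $\sharp V\ge q^{2m-1}/(2m)$, and of two distinct members of $V$, each exceeds the other somewhere.

Let $\mathbf v\in V^k$. By Lemma 4, no member of $P(\mathbf v)$ matches $w(\mathbf v)$. If $\mathbf v'\in V^k$ first differs from $\mathbf v$ at level $t$, then $p_t(\mathbf v)$ matches $w(\mathbf v')$. So the $(\sharp V)^k$ strings $w(\mathbf v)$ are distinct and form an independent set.

Each has $4kr$ blocks and length at most $4kr(6q+kr+2)$. For large $\ell$ we may therefore take $q=\lfloor\ell/(28km)\rfloor$. ∎

## 5 Upper Bound by Periodicity

We shall identify a member $w$ of an independent set by describing $P_w$, while omitting one cut point from each pattern: the start of its final segment. The difficulty is that several omitted points might vary in opposite directions and thereby distinguish many strings. Lemma 7 shows that they cannot.

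### 5.1 Heads and depths

Put a new symbol $\vdash$ in front of every example and every pattern. This does not affect matching, and now no example is a suffix of another. We write $\mathrm{lcs}(w,w')$ for the length of the longest common suffix of $w$ and $w'$.

In this section **positions are counted from the right**. Thus $w[x]$ is the $x$-th symbol from the right, and $w(x,y]$ is the factor at positions $x+1,\dots,y$. An occurrence has *depth* $d$ if exactly $d$ symbols follow it.

An integer $\rho\ge1$ is a *period* of $y$ if $y[x]=y[x+\rho]$ whenever both sides are defined. We use the theorem of Fine and Wilf [7] in this form: a string with periods $\rho,\rho'$ and length at least $\rho+\rho'$ has period $\gcd(\rho,\rho')$.

A *head* is a pattern $h=u_1*\cdots*u_s*$ with $1\le s\le m$ nonempty segments, where $u_1$ begins with $\vdash$. If $s\ge2$, deleting $u_s*$ gives a head $h^-$. For $w\in L(h)$, match the segments in turn, each as far left as possible. Let $d_h(w)$ be the depth of the resulting occurrence of $u_s$. This is the largest depth of $u_s$ in any match. Hence, for $\beta\in\Sigma^*$, the pattern $h\beta$ matches $w$ if and only if
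$$w\in L(h),\qquad \beta\text{ is a suffix of }w,\qquad|\beta|\le d_h(w).$$

**Lemma 5** *Let $u$ be the last segment of a head $h$. Let $w_1,\dots,w_n\in L(h)$, $n\ge2$, have a common suffix $U$, and suppose that the numbers $E_i=d_h(w_i)$ satisfy $E_1<\dots<E_n\le|U|-|u|$. Then $h^-$ exists, and*
$$E_i+|u|\le d_{h^-}(w_i)<E_{i+1}+|u|\qquad(i<n).$$
*In particular, $d_{h^-}(w_1)<\dots<d_{h^-}(w_{n-1})$.*

*Proof.* The segment $u$ occurs in $U$, and so in every $w_i$, at all the depths $E_1,\dots,E_n$. Since it occurs twice, it does not contain $\vdash$, and $h^-$ exists. The first inequality is immediate. If the second failed, the occurrence at depth $E_{i+1}$ would be available in $w_i$ after $h^-$ is matched, giving $d_h(w_i)\ge E_{i+1}$. ∎

### 5.2 Breaks of periods

Let $A<B\le|U|$. We say that $U$ has a *break in $[A,B)$* if there are $A\le\eta<\eta'<B$ such that $\eta'-\eta$ is a period of $U(0,\eta']$ but not of $U(0,\eta'+1]$. Equivalently, $U[x]=U[x+\eta'-\eta]$ holds for $1\le x\le\eta$ and fails for $x=\eta+1$.

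**Lemma 6** *Let $h$ be a head and $U$ a string. Let $1\le D_1<\dots<D_L\le|U|$, where each $D_i$ equals $d_h(w_i)$ for some $w_i\in L(h)$ with suffix $U$. Suppose that for every $i<L$ we have $D_{i+1}\ge2D_i$, and $U$ has a break in $[D_i,D_{i+1})$. Then $L\le(m+1)(m+2)$.*

*Proof.* Suppose that $L$ is larger. As $h$ has at most $m$ segments, there is an index $i$ such that no segment length lies strictly between $D_i$ and $T=D_{i+m+2}$. Call a segment *short* if its length is at most $D_i$.

Start with $w_i,\dots,w_{i+m}$, and apply Lemma 5 as long as the last segment of the current head is short. Each application removes one segment and one string, keeps the depths strictly increasing, and raises their maximum by at most $D_i$. The length hypothesis of Lemma 5 continues to hold because
$$D_{i+m}+mD_i\le2D_{i+m}\le D_{i+m+1}\le|U|.$$
Every application leaves a head, so there are at most $m-1$ applications.

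We end with at least two strings and a last segment $u$ with $|u|\ge T$. It occurs in two of these strings at depths $E'<E\le D_{i+m+1}$. Put $\rho=E-E'$. Comparing the two occurrences gives
$$U[x]=u[x-E]=U[x-\rho]\qquad(E<x\le T).$$
Take a break $(\eta,\eta')$ in $[D_{i+m+1},T)$. Since $\rho\le E\le\eta$, we obtain
$$U[\eta+1]=U[\eta+1-\rho]=U[\eta'+1-\rho]=U[\eta'+1],$$
a contradiction. ∎

### 5.3 Heads moving in opposite directions

For distinct $w,w'\in L(h)$, write $w\to_hw'$ if
$$d_h(w)<\min\{d_h(w'),\ \mathrm{lcs}(w,w')\}.$$

**Lemma 7** *There is a constant $C=C(k,m)\ge2$ with the following property. Given at most $k$ heads and $C$ distinct strings, there are two of the strings, $w\ne w'$, such that $w\to_hw'$ holds for none of the heads.*

*Proof.* Suppose that there are arbitrarily large sets in which every ordered pair is related by one of $k$ heads. We pass to subsequences a number of times bounded in terms of $m$, renumbering each time. At each passage the new length tends to infinity with the old one. So the final length $L$ can be taken as large as we wish.

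*Step 1: ordering the strings.* The trie of many reversed strings has a node with many children or a path with many branching nodes. In either case we can choose a long sequence in which $\mathrm{lcs}(w_i,w_j)$, for $i<j$, depends only on $i$ and is nondecreasing in $i$.

By Ramsey's theorem we may assume that two fixed heads $g,h$ satisfy $w_i\to_gw_j$ and $w_j\to_hw_i$ for all $i<j$. Discard the first string, and set the last one aside as $W$. For the remaining strings put
$$c_i=\mathrm{lcs}(w_i,W),\qquad d_i=d_g(w_i),\qquad e_i=d_h(w_i).$$
Then
$$\mathrm{lcs}(w_i,w_j)=c_i\le c_j\quad(i<j),\tag{1}$$
$$d_1<\dots<d_L,\qquad d_i\le c_i,\tag{2}$$
$$c_1\ge e_1>\dots>e_L.\tag{3}$$
From now on we use only these properties. They are inherited by subsequences.

*Step 2: shortening $h$.* We arrange that the last segment $V$ of $h$ satisfies
$$e_i+|V|>c_j\quad\text{for all }i,j.\tag{4}$$
Let $M=\lceil L/2\rceil$. If $e_M+|V|>c_M$, keep the first $M$ strings. Otherwise Lemma 5 applies to $w_L,\dots,w_M$ and their common suffix of length $c_M$. It shows that $h^-$ satisfies (3) on $w_{M+1},\dots,w_L$. Keep these strings, replace $h$ by $h^-$, and repeat. There are at most $m-1$ replacements.

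*Step 3: shortening $g$.* We arrange that one of the following holds, where $U$ is the last segment of $g$.

- (A) $d_i>e_i$ for all $i$.
- (B) $d_L\le e_L$, and $d_j+|U|>c_i$ for all $i<j$.

If $d_i>e_i$ for at least half of the indices, we obtain (A). Otherwise keep the indices with $d_i\le e_i$. By Ramsey's theorem we may assume that $d_j+|U|>c_i$ holds for all pairs $i<j$ or for none. The first alternative is (B). In the second, $d_L+|U|\le c_1$, so by Lemma 5 the head $g^-$ satisfies (2) on $w_1,\dots,w_{L-1}$. Keep these strings, replace $g$ by $g^-$, and repeat. Again there are at most $m-1$ replacements.

*Step 4: factors without small periods.* For $i\le L-2$ let $Y_i=W(e_{i+2},c_i]$. We claim that
$$\text{every period of }Y_i\text{ exceeds }c_i-e_i,\qquad\text{and}\qquad e_{i+1}-e_{i+2}>c_i-e_i.\tag{5}$$

By (1) and (4), $W(e_j,c_i]=V(0,c_i-e_j]$ for $j\ge i$. Hence $Y_i=V(0,c_i-e_{i+2}]$, and this string has periods $e_i-e_{i+2}$ and $e_{i+1}-e_{i+2}$. So the second assertion follows from the first.

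Suppose that the least period $\rho$ of $Y_i$ is at most $c_i-e_i$. By the Fine–Wilf theorem, $\rho$ divides both periods above, and hence divides $e_i-e_{i+1}$. Therefore
$$w_i[c_i+1]=V[c_i+1-e_i]=V[c_i+1-e_{i+1}]=w_{i+1}[c_i+1],$$
since both positions of $V$ lie within $Y_i$. This contradicts (1), and proves (5).

*Step 5: case (A) is impossible.* Put $D_i=d_i-e_i$. These numbers increase, and $1\le D_i\le c_i-e_i<|V|$. Deleting the last $e_i$ symbols of $w_i$ leaves a string with suffix $V$ on which $d_g$ equals $D_i$. By (5),
$$D_{i+2}>D_{i+1}+(e_{i+1}-e_{i+2})>2D_i.$$

The strings $w_i$ and $w_{i+1}$ first differ at position $c_i+1$. So $\eta=c_i-e_i$ and $\eta'=c_i-e_{i+1}$ form a break of $V$. We have $\eta\ge D_i$, and (5) gives $\eta'<e_i-e_{i+2}<D_{i+2}$. Thus $V$ has a break in $[D_i,D_{i+2})$. For large $L$, the sequence $D_1,D_3,D_5,\dots$ contradicts Lemma 6 for $g$ and $V$.

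*Step 6: case (B) is impossible.* For $i\ge2$ put
$$t_i=\min\{c_i,\ d_i+|U|\},\qquad\eta_i=t_i-d_i.$$
By (B), $t_i\ge c_{i-1}$. Hence $t_i$ is at least every $e_j$ and every $d_j$. Comparing the occurrences of $U$ in $w_i$ and $w_j$, for $j>i$, gives two facts.

- (P) The string $W(d_i,t_i]=U(0,\eta_i]$ has period $d_j-d_i$.
- (Q) If $\eta_i<|U|$, then $t_i=c_i$, and so by (1) the string $U(0,\eta_i+1]$ does not have period $d_j-d_i$.

We claim that
$$\eta_i<(d_{i+1}-d_i)+(d_{i+2}-d_i)\qquad(2\le i\le L-3).\tag{6}$$

Suppose not, and let $j=i+1$. By (P) and the Fine–Wilf theorem, $U(0,\eta_i]$ has a period $\rho$ dividing both $d_j-d_i$ and $\pi=d_{j+1}-d_j$. If $\eta_j<\eta_i$, then $U(0,\eta_j+1]$ has period $\pi$, contrary to (Q). So $\eta_j\ge\eta_i$.

Now $U(0,\eta_j]$ has period $\pi$, and its suffix of length $\eta_i\ge\pi$ has the period $\rho$, which divides $\pi$. Hence $U(0,\eta_j]$ has period $\rho$. It follows that $Y_j$ has period $\rho$:

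- If $t_j=c_j$, then $Y_j$ is a factor of $W(d_j,t_j]=U(0,\eta_j]$.
- Otherwise $\eta_j=|U|$, so all of $U$ has period $\rho$. Since $t_{j+1}\ge c_j$, the string $Y_j$ is a factor of $W(d_{j+1},t_{j+1}]=U(0,\eta_{j+1}]$.

However, $c_j\ge t_j\ge t_i+(d_j-d_i)\ge e_j+\rho$. This contradicts (5), and proves (6).

Now put $D_i=e_i-d_i$. These numbers decrease, they are positive for $i<L$, and $D_2\le\eta_2\le|U|$. Deleting the last $d_i$ symbols of $w_i$ leaves a string with suffix $U$ on which $d_h$ equals $D_i$. For $2\le i\le L-3$, inequality (6) gives
$$D_{i+2}\le t_i-d_{i+2}<d_{i+1}-d_i<D_i-D_{i+1},$$
so $D_i>2D_{i+2}$. It also gives $\eta_i<2D_i$, because $d_{i+2}\le e_i$.

For $4\le i\le L-3$ we therefore have $\eta_i<D_{i-2}\le|U|$. By (P) and (Q), the pair $(t_i-d_{i+1},\ \eta_i)$ is a break of $U$ in $[D_{i+1},D_{i-2})$. For large $L$, the sequence $D_2,D_5,D_8,\dots$, with indices at most $L-2$ and read backwards, contradicts Lemma 6 for $h$ and $U$. ∎

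### 5.4 Counting the examples

*Proof of the upper bound in Theorem 3.* Let $S$ be independent, with witnesses $P_w$. We assign to each $p\in P_w$ a *key*, which is a pattern marked either *closed* or *open*. If $p$ has no variable, its key is $p$, closed. Otherwise write $p=h\beta$, with $h$ a head and $\beta\in\Sigma^*$, and use the first rule that applies.

1. If $w\notin L(h)$, the key is $h$, closed.
2. If $\beta$ is not a suffix of $w$, the key is ${\vdash}*\beta$, closed.
3. Otherwise the key is $h$, open. Here $d_h(w)<|\beta|$, because $p$ does not match $w$.

Let $K(w)$ be the resulting set of at most $k$ keys. A closed key in $K(w)$ does not match $w$. If $p$ matches a string $w'$, so does its key. If moreover that key is an open head $h$, then $w\to_hw'$.

A head matching a given string is described by at most $2m-1$ cut points. So at most $A=4(\ell+1)^{2m-1}$ keys match any one member of $S$.

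For a set $Q$ of keys, let $F(Q)=\{w\in S\mid Q\subseteq K(w)\}$. Let $f_j$ be the maximum of $\sharp F(Q)$ over sets $Q$ of size $j$. Then $f_0=\sharp S$ and $f_{k+1}=0$.

Fix $Q$ of size $j\le k$ with $n=\sharp F(Q)>0$. Call an ordered pair $(w,w')$ of distinct members of $F(Q)$ *free* if $w\to_hw'$ holds for no open key $h\in Q$. For a free pair, take a member of $P_w$ that matches $w'$, and let $\kappa$ be its key. Then $\kappa\notin Q$. Indeed, a closed key of $Q$ belongs to $K(w')$ and cannot match $w'$, while an open key of $Q$ is excluded by freeness. Thus $w\in F(Q\cup\{\kappa\})$ for a new key $\kappa$ matching $w'$. Each $w'$ is therefore the second member of at most $Af_{j+1}$ free pairs.

Join two members of $F(Q)$ by an edge if neither of their ordered pairs is free. By Lemma 7 this graph has no clique of size $C$. By Turán's theorem it has at most $(1-\frac1{C-1})\frac{n^2}2$ edges. Counting the missing edges gives
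$$\frac{n^2}{2(C-1)}-\frac n2\ \le\ nAf_{j+1}.$$
Hence $f_j\le C(1+2Af_{j+1})$, and $\sharp S=O(A^k)=O(\ell^{k(2m-1)})$. ∎

## 6 Results on Learning

Throughout this section, $k\ge1$ and $m\ge2$ are fixed and $\ell$ is sufficiently large.

### 6.1 Number of examples

**Corollary 8** *For $0<\delta\le1/4$, the least number of positive examples with which some learner achieves $\mathrm{acc}^+,\mathrm{acc}^-\ge1-\delta$ on every instance is $\Theta(\ell^{k(2m-1)}/\delta)$. With $n$ examples, every learner has advantage $O(n/\ell^{k(2m-1)})$ on some instance.*

*Proof.* Combine Theorems 2 and 3. Part (a) of Theorem 2 gives the upper bound. Part (b) with $\lambda=4\delta$ gives $n\ge(N-2)/(8\delta)$. With $\lambda=1$ it bounds the advantage by $n/(N-2)$. ∎

For comparison, suppose that $n$ examples of each sign are given. Return any consistent member of the class in which each pattern matches a positive example. It can be named by at most $k$ example indices together with cut points, so there are $O((n\ell^{2m})^k)$ names. The probability that a fixed name gives a consistent hypothesis with error above $\delta$ on either side is at most $(1-\delta)^{n-k}$. Hence $n=O(\log\ell)$ suffices for constant error. This is the usual compression argument [12].

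### 6.2 Number of mind changes

Now let the examples arrive one at a time in arbitrary order. Call a learner *safe* if, for every target in $\mathcal{RP}^k_{\varepsilon,m}$, each of its hypotheses contains the examples seen so far and is contained in the target language. Here the degree of freedom saved in Section 5 is needed again.

**Theorem 9** *On any sequence of strings of length at most $\ell$, the closure learner is safe and changes its hypothesis $O(\ell^{2km})$ times. Every safe learner makes $\Omega(\ell^{2km})$ changes on some such sequence.*

*Proof.* For the lower bound, take the target $\{*\}$. Present all $q^{2km}$ strings $w(\mathbf v)$ of Section 4 in decreasing lexicographic order of $\mathbf v$. By Lemma 4, $P(\mathbf v)$ covers all strings before $w(\mathbf v)$ and misses $w(\mathbf v)$. It is thus a possible target until $w(\mathbf v)$ arrives. A safe learner must exclude this string until then, and include it afterwards.

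For the upper bound we use Frankl's theorem [8]: if $\sharp A_i\le s$, $\sharp B_i\le k$, $A_i\cap B_i=\emptyset$, and $A_i\cap B_j\ne\emptyset$ for $i<j$, then there are at most $\binom{s+k}k$ pairs $(A_i,B_i)$. Let $w_i$ be the example causing the $i$-th change. Let $A_i$ be the set of $m$-variable patterns matching $w_i$, and $B_i$ a cover of all earlier examples that misses $w_i$. The theorem applies with $s=(\ell+1)^{2m}+1$. Safety is immediate from the definition of $\mathrm{cl}$. ∎

### 6.3 Heuristics that choose one generalization

The closure learner combines many $k$-mmg's. The next example shows that it cannot be replaced by a rule that selects one of them, even if the rule also selects the parameters from a wide range.

**Theorem 10** *Let $q=\lfloor\sqrt\ell/2\rfloor$. Suppose that a learner sees only positive examples and always returns a member of some $\mathcal{RP}^K_{\varepsilon,M}$ with $K+M\le B$. For every sample size, its advantage is at most $(B+1)/q$ on some instance whose target is a single pattern with two variables.*

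*Proof.* For $c,i\in[q]$, let
$$s_c=b^ca\,b^ca^2\,b^c\cdots a^q\,b^c,$$
and obtain $s_{c,i}$ from $s_c$ by replacing the run $a^i$ by $a^{q+1}$. All these strings have length at most $4q^2\le\ell$. In instance $i$ the target is $*ba^ib*$. The positive and negative distributions are uniform on $\{s_c\}_c$ and $\{s_{c,i}\}_c$, respectively. The distribution of the learner's output does not depend on $i$.

Fix an output $Q\in\mathcal{RP}^K_{\varepsilon,M}$. Call $c$ *shared* if some $p\in Q$ matches both $s_c$ and some $s_{c'}$ with $c'\ne c$. All but at most $K$ of the indices $c$ with $s_c\in L(Q)$ are shared.

No segment of such a pattern $p$ contains a factor $ab^ea$ with $e\ge1$, since $e$ would equal both $c$ and $c'$. So in a fixed match with $s_c$, the segments meet at most $M+1$ runs of $a$. Every other run lies inside the value of one variable. Hence $p$ matches $s_{c,i}$ for all but at most $M+1$ values of $i$.

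Averaged over $i$, the negative error of $Q$ is therefore at least $\mathcal D^+(L(Q))-(K+M+1)/q$. Taking the expectation over $Q$ shows that the average advantage over the $q$ instances is at most $(B+1)/q$. ∎

Theorem 10 applies to the randomized and maximal covering heuristics of [1], but not to the heuristic that uses negative examples. It is compatible with inference in the limit, where every string of the target is eventually presented.

## 7 Conclusion

For fixed $k\ge1$ and $m\ge2$, we determined up to constant factors the number of positive examples needed to learn $\mathcal{RP}^k_{\varepsilon,m}$ under arbitrary distributions. Intersecting all $k$-mmg's attains the optimal order $\ell^{k(2m-1)}/\delta$. Neither more computation nor a richer hypothesis space lowers it.

The constant in the upper bound comes from repeated use of Ramsey's theorem, and its true dependence on $k$ and $m$ remains open. For $m=1$, Section 5 gives $N_{k,1}(\ell)=O(\ell^k)$, but our construction needs an inner segment, so the exact order in that case is also left open.
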